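# Sample Efficient Phase Retrieval With Corrupted Covariates: The Sharp Corruption Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a signal $\theta^*\in\mathbb R^d$ from $n$ Gaussian magnitude-only measurements. An adversary who sees all the data rewrites $\epsilon n$ responses and, for $\epsilon' n$ of these, the covariate vector as well. We identify an explicit function $\Gamma$ that separates two regimes. If $\epsilon'<\Gamma(\epsilon)$, a polynomial-time algorithm converges linearly to $\pm\theta^*$ from $O(d)$ measurements. It needs no oracle and is stable under noise. If $\epsilon'>\Gamma(\epsilon)$, polynomials of degree $D$ need $\Omega(d^2/D)$ measurements even to detect the signal. When whole measurements are replaced, the threshold is $\epsilon\approx0.1173$. It rises to about $0.3261$ if the corrupted positions are independent of the data. Earlier sample efficient algorithms for corrupted covariates tolerate only an unspecified small proportion.

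## 1 Introduction

Phase retrieval asks for a vector $\theta^*\in\mathbb R^d$ given the measurements

$$y_i=\langle x_i,\theta^*\rangle^2,\qquad i\in[n].$$

We call $x_i$ the covariate and $y_i$ the response, and take the covariates to be independent $\mathcal N(0,I_d)$ vectors. The sign of $\theta^*$ cannot be observed, so error is measured by $\operatorname{dist}(\theta,\theta^*)=\min\{\|\theta-\theta^*\|,\|\theta+\theta^*\|\}$.

Barik, Krishna and Tan (2024) let a fully informed adversary change a proportion $\epsilon$ of the responses. Their main theorem gives error $\tilde O(\sqrt\epsilon)$ from $\Omega\big(d\,\mathrm{polylog}(d)/(\epsilon^2\log\frac1\epsilon)\big)$ measurements. It assumes that $\epsilon\to0$, that the covariates are intact, and that an oracle solves a nonconvex least squares problem. We remove all three assumptions and determine how much corruption can then be tolerated.

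Let $g\sim\mathcal N(0,1)$ have density $\phi$ and upper tail $\bar\Phi$. Define $\tau_\epsilon$ by $\mathbb P[|g^2-1|>\tau_\epsilon]=\epsilon$, and put

$$\Gamma(\epsilon)=2\phi(1)-\mathbb E\big[|g^2-1|\,\mathbf 1\{|g^2-1|>\tau_\epsilon\}\big].\tag{1}$$

Here $2\phi(1)=\mathbb E(g^2-1)_+=\mathbb E(1-g^2)_+$. The function $\Gamma$ is continuous and strictly decreasing. Our contributions are as follows.

- We let the adversary also replace $\epsilon'n$ covariates, where $\epsilon'\le\epsilon$. For every fixed pair with $\epsilon'<\Gamma(\epsilon)$, we recover $\pm\theta^*$ to any precision in polynomial time from one batch of $O(d)$ measurements (Theorem 1).
- For $\epsilon'>\Gamma(\epsilon)$, we prove a nearly quadratic sample lower bound against low-degree polynomials (Theorem 2). It is in this sense that we call the threshold sharp.
- We find the corresponding threshold when the corrupted positions are independent of the data, as in Huber's model (Theorem 3).

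## 2 Phase Retrieval Without Corruptions

**Convex formulations.** PhaseLift relaxes $\theta\theta^\top$ to a positive semidefinite matrix (Candès, Strohmer and Voroninski, 2013). It succeeds with $O(d)$ Gaussian measurements (Candès and Li, 2014).

**Nonconvex formulations.** Alternating minimization (Netrapalli, Jain and Sanghavi, 2013) and Wirtinger flow (Candès, Li and Soltanolkotabi, 2015) refine a spectral initialization. Such an initialization needs the conditional second moment of $\langle x,\theta^*\rangle$ given $y$ to vary with $y$ (Mondelli and Montanari, 2018). For single-index models in which the first three conditional moments carry no information, Damian et al. (2024) give evidence that efficient algorithms need about $d^2$ samples. Our threshold is the budget at which the adversary can create this situation.

## 3 Phase Retrieval With Corrupted Responses and Covariates

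**Definition 1 (Strong corruption with covariates).** Fix $0<\epsilon<1/2$, $0\le\epsilon'\le\epsilon$ and $\sigma\ge0$.

1. Clean covariates $x_i^0\sim\mathcal N(0,I_d)$ are drawn independently. The clean responses are $y_i^0=\langle x_i^0,\theta^*\rangle^2+e_i$, where the $e_i$ are arbitrary subject to $\frac1n\sum_i|e_i|\le\sigma$.
2. After seeing everything, the adversary picks $C'\subseteq C^*\subseteq[n]$ with $|C^*|\le\epsilon n$ and $|C'|\le\epsilon'n$. It overwrites the responses in $C^*$ and the covariates in $C'$ with arbitrary values.

We observe the resulting pairs $(x_i,y_i)$.

The model of Barik et al. is the case $\epsilon'=0$, $\sigma=0$. The case $\epsilon'=\epsilon$ is the strong contamination model of robust statistics.

With intact covariates, Hand (2017) and Zhang, Chi and Liang (2016) obtain exact recovery for a small constant proportion of outliers. Huang, Li and Xu (2023a) show that robust PhaseLift has adversarial threshold about $0.1185$. They also show that the global minimizer of a nonconvex amplitude loss has threshold about $0.2043$ (Huang, Li and Xu, 2023b). When the corrupted positions are fixed in advance, Duchi and Ruan (2019) reach $1/4$, or $1/\pi$ if the outlying values are also independent of the covariates. Proposition 1 of Barik et al. asserts an impossibility for constant $\epsilon$. Its proof compares the laws of a single measurement, so it does not constrain these results or ours.

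Corrupted covariates were studied by Buna and Rebeschini (2025), whose initialization takes exponential time. Dong et al. (2025) give a nearly linear time algorithm for the noiseless problem. Das and Batra (2026) handle heavy-tailed noise in polynomial time with $\tilde O(d)$ measurements; see also Das, Chatterjee and Batra (2026) for other link functions. These phase retrieval guarantees require $\epsilon$ to be below an unspecified small constant. This leaves the following question.

**Problem 1.** For which $(\epsilon,\epsilon')$ can $\pm\theta^*$ be recovered in polynomial time from $O(d)$ measurements?

## 4 Alternating Filtering Algorithm

The algorithm alternates between reweighting the measurements and moving the estimate. Negative responses are first replaced by zero.

### 4.1 A statistic for the error direction

Suppose that the current estimate $\theta$ satisfies $\theta^*=\theta+Rf$, with $f$ a unit vector orthogonal to $\theta$. For a clean noiseless measurement, put

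$$\mu=\langle x,\theta\rangle/R,\qquad h=\langle x,f\rangle,\qquad r=\sqrt y/R=|\mu+h|.$$

We observe $\mu$ and $r$, while $h$ is a hidden standard Gaussian independent of $\mu$. An expression $p(\mu,r)(h^2-1)+q(\mu,r)h$ would have mean zero if $r$ carried no information about $h$. We choose one that has a large mean and is bounded below. The lower bound limits the damage that a fabricated covariate can do.

Fix a parameter $\tau>0$. For $\mu\ge0$, write $z=r-\mu$ and set

$$Q(\mu,r,h)=\begin{cases}\left(\dfrac{(\mu+h)^2}{1+\mu^2}-1\right)\mathbf 1\{r>\sqrt{1+\mu^2}\},&\mu\le0.9,\\[3mm]\min\{\tau,1\}\left(\dfrac{(1+zh)^2}{1+z^2}-1\right)\mathbf 1\{z>1/2\},&\mu>0.9.\end{cases}\tag{2}$$

For $\mu<0$, set $Q(\mu,r,h)=Q(-\mu,r,-h)$. The first branch ignores the sign of $\mu+h$, and the second guesses that it equals the sign of $\mu$. Expanding the squares gives two properties.

- **(P1)** $Q=p(\mu,r)(h^2-1)+q(\mu,r)h$, with $0\le p\le1$ and $Q\ge-1$.
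- **(P2)** For fixed $\mu$, the coefficients $p,q$ are $2$-Lipschitz in $r$ on each side of a single jump point $r_0(\mu)$.

### 4.2 Filtering the corrupted covariates

The weighted average of $Q$ is a quadratic function of $f$. The adversary may try to make it large in many false directions. However, a Gaussian vector has squared length close to $K$ in a $K$-dimensional subspace, so inflating many directions exposes the responsible covariates.

For a parameter $\eta\in(0,0.01]$, put

$$K=\lceil(35/\eta^2)^2\rceil,\qquad\gamma=\eta/(2K),\qquad\rho=\sqrt{1-\gamma^2}.$$

> **Algorithm 1: FILTERED-STEP$(\theta,R)$**
>
> 1. Set $w_i=1$ and $(p_i,q_i)=(p,q)\big(\langle x_i,\theta\rangle/R,\sqrt{y_i}/R\big)$.
> 2. Form $M=\frac1n\sum_iw_ip_i(x_ix_i^\top-I)$. Let the columns of $V$ be orthonormal eigenvectors for its $K$ largest eigenvalues. Put $\xi_i=(\|V^\top x_i\|^2/K-1)_+$.
> 3. If $\frac1n\sum_iw_i\xi_i>\eta$, replace each $w_i$ by $w_i(1-\xi_i/\xi_{\max})$, where $\xi_{\max}=\max_{w_i>0}\xi_i$, and return to step 2.
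> 4. Put $b=\frac1n\sum_iw_iq_ix_i$. Let $Z$ consist of the columns of $V$ and the normalizations of $b$ and $\theta$, omitting zero vectors.
> 5. Return $\{\theta\}\cup\{\theta\pm\gamma Rv:v\in Z\}$.
>
> If $d<K$, skip steps 1–4 and let $Z$ be the standard basis.

Spectral filtering is due to Diakonikolas et al. (2016). Filtering against many eigenvectors at once, and treating the remaining small subspace separately, appears in Diakonikolas et al. (2018). Conditioning on the current estimate to find a new direction is in the spirit of Chen and Meka (2020). Our main addition is the statistic (2), which tolerates the full corruption budget at every distance from the signal.

### 4.3 Choosing among the candidates

Following the least median principle (Rousseeuw, 1984; Zhang et al., 2016), let $\ell(\theta)$ be the $\lceil n/2\rceil$-th smallest of the residuals $\big||\langle x_i,\theta\rangle|-\sqrt{y_i}\big|$. This loss measures the error only up to a constant factor, so we take several steps before comparing candidates. Let $J$ be the least integer with $\rho^J\le1/320$.

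> **Algorithm 2: ALT-FILTER-PHASE**
>
> Start from $\theta^0=0$. For $t=0,\dots,T-1$:
>
> 1. If $\ell(\theta^t)=0$, stop and return $\theta^t$. Otherwise put $\mathcal L_0=\{\theta^t\}$.
> 2. For $j=0,\dots,J-1$, let $\mathcal L_{j+1}$ be the union over $\theta\in\mathcal L_j$ of FILTERED-STEP$\big(\theta,40\rho^j\ell(\theta^t)\big)$.
> 3. Let $\theta^{t+1}$ minimize $\ell$ over $\mathcal L_J$.
>
> Return $\theta^T$.

## 5 Main Theoretical Result

Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Suppose that $\epsilon'<\Gamma(\epsilon)$, and let $\Delta=\min\{\Gamma(\epsilon)-\epsilon',\,0.008\}$. Run Algorithm 2 with $\tau=\min\{\tau_\epsilon,3/2\}$ and $\eta=c\Delta$. Let $\delta\in(0,1)$ and*

$$n\ge C\Delta^{-5}\big(d+\log(1/\delta)\big).$$

*With probability at least $1-\delta$ over the clean covariates, the following holds simultaneously for all signals, all noise vectors and adversaries in Definition 1, and all $T$. The output $\hat\theta$ satisfies*

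$$\operatorname{dist}(\hat\theta,\theta^*)\le40\cdot2^{-T}\|\theta^*\|+C\Delta^{-3}\min\Big\{\frac{\sigma}{\|\theta^*\|},\sqrt\sigma\Big\}.$$

*Each round computes at most $\exp(C\Delta^{-11})\,n$ eigendecompositions of $d\times d$ matrices, each formed in $O(nd^2)$ operations.*

When $\theta^*=0$, the minimum is read as $\sqrt\sigma$. We add three remarks.

1. For $\sigma=0$, the error tends to zero on a fixed sample of size $O(d)$, and precision $\beta\|\theta^*\|$ costs $O(\log(1/\beta))$ rounds. The sample size does not grow as $\epsilon\to0$.

2. Let $\epsilon_*\approx0.1173$ solve $\Gamma(\epsilon)=\epsilon$, and let $\epsilon_\circ\approx0.2263$ solve $\Gamma(\epsilon)=0$. Below $\epsilon_*$, every corrupted measurement may be replaced entirely. Between the two values, the allowed proportion of corrupted covariates decreases:

   | $\epsilon$ | $0.1173$ | $0.15$ | $0.20$ | $0.2263$ |
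   |---|---|---|---|---|
   | $\Gamma(\epsilon)$ | $0.1173$ | $0.076$ | $0.026$ | $0$ |

   Our focus is $\epsilon'>0$. The edge $\epsilon'=0$ covers the model of Barik et al. for all $\epsilon<\epsilon_\circ$.

3. The running time is polynomial for fixed $(\epsilon,\epsilon')$, with an absolute exponent. Its leading constant is very large, and we claim no improvement in speed. The noise is adversarial, so its contribution does not vanish with $\epsilon$, as it does for the centered random noise of Das and Batra (2026).

## 6 Proof Sketch of Theorem 1

We state four lemmas here and prove them, together with the theorem, in Appendix A.

### 6.1 The statistic survives corruption at every scale

Define $F(\tau)=2\phi(1)-\mathbb E(|g^2-1|-\tau)_+$, so that $\Gamma(\epsilon)=F(\tau_\epsilon)-\tau_\epsilon\epsilon$. Call a subset of $\mathbb R^2$ *simple* if it is a Boolean combination of at most $C_0$ polynomial inequalities of degree at most $C_0$, for a sufficiently large absolute constant $C_0$.

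**Lemma 1.** *Let $0.99\le\tau\le1.5$. There is a function $S:\mathbb R^2\to[-1,\tau]$ with simple superlevel sets such that, for all $\mu$, $h$ and $r\ge0$:*

1. *$Q(\mu,|\mu+h|,h)\ge S(\mu,h)$;*
2. *$Q(\mu,r,h)\ge S(\mu,h)-\tau$;*
3. *$\mathbb E\,S(\mu,g)\ge F(\tau)$.*

Relative to $S$, a false response therefore costs at most $\tau$. By (P1), a false covariate costs at most one more unit. The average of $Q$ thus stays above roughly $F(\tau)-\tau\epsilon-\epsilon'$, which is positive. Since the lemma holds for every $\mu$, one argument covers both initialization and local convergence.

### 6.2 Contraction toward the ground truth

The next lemmas hold under the hypotheses of Theorem 1, on the event of Lemma 5 in Appendix B. Put $\bar\sigma=\eta^{-2}\min\{\sigma/\|\theta^*\|,\sqrt\sigma\}$.

**Lemma 2.** *If $d\ge K$, Algorithm 1 updates the weights at most $n$ times. On exit,*

$$\sum_{i\notin C'}(1-w_i)\le\eta n,\qquad\lambda_K(M)\le\eta,\qquad\lambda_1(M)\le2K,\qquad\|b\|\le2K.$$

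Only boundedly many directions can then account for a positive average of $Q$. One of them must correlate with the error.

**Lemma 3.** *Suppose that $R>0$, $\operatorname{dist}(\theta,\theta^*)\le R$ and $\bar\sigma\le\eta R$. Then FILTERED-STEP$(\theta,R)$ contains a point $\theta'$ with $\operatorname{dist}(\theta',\theta^*)\le\rho R$.*

**Lemma 4.** *For every $\theta$,*

$$\tfrac1{20}\operatorname{dist}(\theta,\theta^*)-\bar\sigma\le\ell(\theta)\le2\operatorname{dist}(\theta,\theta^*)+\bar\sigma.$$

Lemmas 3 and 4 show that each round halves $\ell$ until the noise level is reached.

## 7 Sharpness of the Threshold

### 7.1 A matching lower bound

**Theorem 2.** *Suppose that $\epsilon'>\Gamma(\epsilon)$. There are constants $c,C>0$, depending only on $(\epsilon,\epsilon')$, and a randomized corruption rule with the following properties. The rule acts independently on the measurements and respects both budgets with probability at least $1-2e^{-cn}$.*

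*Let $\mathbb P_1$ be the law of the corrupted data when $\sigma=0$ and $\theta^*$ is uniform on the unit sphere. Let $\mathbb P_0$ have the same law of responses, with standard Gaussian covariates independent of them. Let $P$ be a polynomial of degree at most $D$ in the covariates, whose coefficients are arbitrary square-integrable functions of the responses. If $n\ge d$ and $nD\le cd^2$, then*

$$|\mathbb E_1P-\mathbb E_0P|\le C\frac{\sqrt{nD}}{d}\sqrt{\operatorname{Var}_0P}.$$

This statement about polynomials is unconditional. Reading it as hardness for all efficient algorithms relies on the low-degree heuristic (Kunisky, Wein and Bandeira, 2019). Appendix C shows that accurate recovery would distinguish the two laws.

The obstacle is computational. The proof of Lemma 4 applies whenever $\epsilon\le1/3$, so a global minimizer of $\ell$ still recovers the signal from $O(d)$ measurements beyond the threshold.

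### 7.2 Corruption at independent positions

**Assumption 1.** The set $C^*$ is independent of the clean covariates. The replacement pairs may still depend on all the data.

**Theorem 3.** *Suppose that Assumption 1 holds and $\epsilon'=\epsilon$. Let*

$$\epsilon_H=\frac{2\phi(1)}{1+2\phi(1)}\approx0.3261.$$

1. *If $\epsilon<\epsilon_H$, then Algorithm 2 with the statistic (9) below satisfies the conclusions of Theorem 1. The factors involving $\Delta$ are replaced by constants depending only on $\epsilon$, and the probability is also over $C^*$.*
2. *If $\epsilon>\epsilon_H$, then the conclusion of Theorem 2 holds for a rule satisfying Assumption 1.*

This range contains those of Duchi and Ruan (2019), even though the covariates are now corrupted too.

## 8 Conclusion

The curve $\epsilon'=\Gamma(\epsilon)$ answers Problem 1 away from the boundary, with hardness understood in the low-degree sense. Below it, $O(d)$ measurements suffice for recovery to any precision without an oracle. It remains open whether the same region can be reached in nearly linear time, or in time polynomial in $1/\Delta$.

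## Appendix A: Proof of Theorem 1

We work on the event (E1)–(E3) of Lemma 5.

### A.1 Parameters and noise

Let $G(a)=\mathbb E(g^2-a)_+=2\sqrt a\,\phi(\sqrt a)+2(1-a)\bar\Phi(\sqrt a)$. To four decimal places,

$$G(1)=0.4839,\quad G(\tfrac32)=0.3513,\quad G(2)=0.2578,\quad G(\tfrac52)=0.1907.\tag{3}$$

The function $F$ is increasing, and $F(\tau)=G(1)-G(1+\tau)$ for $\tau\ge1$. In particular, $F(1)<0.227$ and $0.293<F(3/2)<0.294$. We claim that

$$0.99\le\tau\le1.5,\qquad F(\tau)-\tau\epsilon-\epsilon'\ge\Delta,\qquad\epsilon<1/3.\tag{4}$$

Let $\epsilon_0=\mathbb P[|g^2-1|>0.99]$. Then $\epsilon_0\ge\mathbb P[g^2>2]+\mathbb P[|g|<0.1]>0.236$, so $\Gamma(\epsilon_0)\le F(1)-0.99\epsilon_0<0$. Since $\Gamma(\epsilon)>0$, we get $\tau_\epsilon>0.99$.

If $\tau_\epsilon\le3/2$, the middle expression in (4) equals $\Gamma(\epsilon)-\epsilon'$. Otherwise $\epsilon<\mathbb P[g^2>5/2]<0.114$, and it exceeds $0.293-2.5\cdot0.114=0.008$. Finally, $\epsilon<F(\tau)/\tau<1/3$. This proves (4).

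Call an index $i\notin C^*$ *noisy* if $\big|\sqrt{y_i}-|\langle x_i,\theta^*\rangle|\big|>\bar\sigma$. This difference is at most $\min\{\sqrt{|e_i|},\,|e_i|/|\langle x_i,\theta^*\rangle|\}$. By Markov's inequality, at most $\eta n$ indices have $|e_i|>\sigma/\eta$. By (E1), at most $2\eta n$ have $|\langle x_i^0,\theta^*\rangle|<\eta\|\theta^*\|$. Hence at most $3\eta n$ indices are noisy.

### A.2 Proof of Lemma 1

By symmetry, assume $\mu\ge0$.

**Case $\mu\le0.9$.** Put $m=\mu/\sqrt{1+\mu^2}$, $s=\sqrt{1-m^2}$ and $X=m+sh$. Define

$$S=(X^2-1)_+-(|X^2-1|-\tau)_+\in[-1,\tau].$$

At $r=|\mu+h|$ we have $Q=(X^2-1)_+\ge S$. For any $r$,

$$Q\ge-(1-X^2)_+=(X^2-1)_+-|X^2-1|\ge S-\tau.$$

Now let $h$ be standard Gaussian. At $m=0$ we have $\mathbb ES=F(\tau)$, so it suffices to show that $\mathbb ES$ is nondecreasing in $m$ on the range considered.

For $a>0$, let $\Psi_a(m)=\mathbb E(X^2-a^2)_+$. We have

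$$X\,\partial_mX=m(1-h^2)+\frac{s^2-m^2}{s}\,h.$$

Integrate this over $\{|X|>a\}$, using $\int_u^\infty h\phi=\phi(u)$ and $\int_u^\infty(h^2-1)\phi=u\phi(u)$. The result is

$$\begin{aligned}\Psi_a'(m)&=\frac2s\Big[(s^2-ma)\,\phi\Big(\frac{a-m}s\Big)-(s^2+ma)\,\phi\Big(\frac{a+m}s\Big)\Big]\\&=-\frac{4s}{\sqrt{2\pi}}\,e^{-(a^2+m^2)/(2s^2)}\,k\Big(\frac{ma}{s^2}\Big),\end{aligned}\tag{5}$$

where

$$k(u)=u\cosh u-\sinh u=\sum_{j\ge1}\frac{2j}{(2j+1)!}u^{2j+1}.$$

In particular, every $\Psi_a$ is nonincreasing. With $a=\sqrt{1+\tau}$,

$$\mathbb ES=\Psi_1-\Psi_a-\mathbb E(1-\tau-X^2)_+.$$

The last expectation is zero if $\tau\ge1$. Otherwise it equals $\Psi_{\sqrt{1-\tau}}-\tau$, because $\mathbb EX^2=1$. In both cases it is nonincreasing in $m$.

The series for $k$ gives $k(au)\ge a^3k(u)$ for $u\ge0$. Since $1/s^2=1+\mu^2$, formula (5) yields

$$|\Psi_a'|\ge(1+\tau)^{3/2}e^{-\tau(1+\mu^2)/2}\,|\Psi_1'|.$$

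The factor on the right is at least one, because

$$\frac{3\log(1+\tau)}\tau\ge2\log\frac52>1.81\ge1+\mu^2.$$

Thus $\Psi_1-\Psi_a$ is nondecreasing, and so is $\mathbb ES$.

**Case $\mu>0.9$.** Put $\tau_1=\min\{\tau,1\}$ and $\tau_2=\max\{\tau,1\}$, so that $\tau=\tau_1\tau_2$. Define

$$S=\tau_1\big(\min\{h^2,\tau_2\}\mathbf 1\{h>1/2\}-\mathbf 1\{h<-2.3\}\big)\in[-1,\tau].$$

Take $r=|\mu+h|$. If $h\ge-\mu$, then $z=h$ and $Q=\tau_1h^2\mathbf 1\{h>1/2\}\ge S$. If $h<-\mu$, then $z=-h-2\mu$. In that case $Q\ge-\tau_1$, and $Q=0$ unless $h<-2.3$. This proves part 1.

For part 2, suppose first that $h>1/2$. For every $z>0$,

$$\frac{(1+zh)^2}{1+z^2}-1=\frac{z^2(h^2-1)+2zh}{1+z^2}\ge\min\{h^2-1,0\}.$$

Hence $Q+\tau\ge\tau_1(\min\{h^2-1,0\}+\tau_2)\ge S$. If $h\le1/2$, then $Q+\tau\ge0\ge S$.

For part 3, note that $\mathbb E[g^2;0<g\le1/2]+\bar\Phi(2.3)\le\phi(0)/24+0.0108<0.028$. Therefore

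$$\mathbb ES\ge\tau_1\big(\tfrac12(1-G(\tau_2))-0.028\big).$$

If $0.99\le\tau\le1$, this exceeds $0.227>F(\tau)$ by (3). For $1\le\tau\le3/2$, let $W(\tau)=\frac12(1-G(\tau))-F(\tau)$. Then

$$W''(\tau)=\phi(\sqrt\tau)\Big(\frac{e^{-1/2}}{\sqrt{1+\tau}}-\frac1{2\sqrt\tau}\Big)<0.$$

By (3), both $W(1)$ and $W(3/2)$ exceed $0.03$. Concavity gives $W>0.03$ on the whole interval, so $\mathbb ES\ge F(\tau)$.

In both cases the formulas show that the superlevel sets of $S$ are simple. ∎

### A.3 Proof of Lemma 2

Each update sets a positive weight to zero, so there are at most $n$ updates. An update removes total weight greater than $\eta n/\xi_{\max}$. By (E3), at most $\eta^2n/\xi_{\max}$ of it comes from outside $C'$. At most $n$ units of weight are ever removed, which gives the first bound.

On exit, since $0\le p_i\le1$,

$$\frac1K\sum_{j\le K}\lambda_j(M)=\frac1n\sum_iw_ip_i\Big(\frac{\|V^\top x_i\|^2}K-1\Big)\le\frac1n\sum_iw_i\xi_i\le\eta.$$

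Thus $\lambda_K(M)\le\eta$. Since $M\succeq-I$, we also get $\lambda_1(M)\le K\eta+K-1\le2K-1$.

By (P1), $v^\top Mv+\langle b,v\rangle\ge-1$ for every unit vector $v$. If $b\ne0$, the choice $v=-b/\|b\|$ gives $\|b\|\le\lambda_1(M)+1\le2K$. ∎

### A.4 Proof of Lemma 3

Choose the sign of $\theta^*$ so that $\theta^*=\theta+Rf$ with $\|f\|\le1$. If $\|f\|\le1-\eta$, then $\theta$ itself works. If $|\langle v,f\rangle|\ge\gamma$ for some $v\in Z$, then one choice of sign gives $\|f\mp\gamma v\|^2\le1-\gamma^2$, and we are done. It remains to rule out

$$\|f\|>1-\eta\qquad\text{and}\qquad|\langle v,f\rangle|<\gamma\ \text{ for all }v\in Z.\tag{6}$$

For $d<K$ this is impossible, since it would give $\|f\|<\gamma\sqrt K\le\eta$. Assume therefore that $d\ge K$ and that (6) holds. Let

$$Q_i=Q\big(\langle x_i,\theta\rangle/R,\ \sqrt{y_i}/R,\ \langle x_i,f\rangle\big).$$

**Upper bound.** By $\|f\|\le1$, Lemma 2 and (6),

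$$\frac1n\sum_iw_iQ_i\le f^\top Mf+\langle b,f\rangle\le\eta+2K^2\gamma^2+2K\gamma\le3\eta.\tag{7}$$

**Lower bound.** Using the clean covariates, put $\mu_i=\langle x_i^0,\theta\rangle/R$, $h_i=\langle x_i^0,f\rangle$ and $S_i=S(\mu_i,h_i)$.

Let $x$ be a fresh Gaussian vector and $(\mu,h)$ the corresponding pair. If $\theta\ne0$, then (6) shows that the covariance of $(\langle x,\theta\rangle/\|\theta\|,\,h)$ is within $3\eta$ of $I_2$. By Pinsker's inequality, the law of $(\mu,h)$ is within $C\eta$ in total variation of the law of $(\mu,g)$, with $g$ independent of $\mu$. The same holds if $\theta=0$.

Apply (E1) to the superlevel sets of $S$ and integrate over the level. By Lemma 1(3),

$$\frac1n\sum_iS_i\ge F(\tau)-C\eta.$$

The simple set $\{\,||\mu+h|-r_0(\mu)|\le\eta\,\}$ has probability at most $C\eta$, so it contains at most $C\eta n$ of the pairs $(\mu_i,h_i)$. Call $i\notin C^*$ *exceptional* if it is noisy or its pair lies in this set. There are at most $C\eta n$ exceptional indices. We now distinguish four kinds of index.

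- If $i\notin C^*$ is not exceptional, then $\sqrt{y_i}/R$ is within $\eta$ of $|\mu_i+h_i|$ and on the same side of the jump. By (P2) and Lemma 1(1), $Q_i\ge S_i-C\eta(1+h_i^2)$.
- If $i$ is exceptional, then $Q_i\ge-1\ge S_i-5/2$.
- If $i\in C^*\setminus C'$, the covariate is clean, and Lemma 1(2) gives $Q_i\ge S_i-\tau$.
- If $i\in C'$, then (P1) gives $w_iQ_i\ge-1\ge S_i-\tau-1$.

In the first three cases, the lower bound $L_i$ on $Q_i$ is at most $3/2$. Hence $w_iQ_i\ge w_iL_i\ge L_i-\frac32(1-w_i)$. Summing, and using Lemma 2, (E2) and (4), we obtain

$$\frac1n\sum_iw_iQ_i\ge F(\tau)-\tau\epsilon-\epsilon'-C\eta\ge\Delta-C\eta.\tag{8}$$

For $\eta=c\Delta$ with $c$ small enough, (8) contradicts (7). ∎

### A.5 Proof of Lemma 4

Write $a=\operatorname{dist}(\theta,\theta^*)$. For an index that is neither corrupted nor noisy, the residual is within $\bar\sigma$ of

$$\big||\langle x_i^0,\theta\rangle|-|\langle x_i^0,\theta^*\rangle|\big|=\min\big\{|\langle x_i^0,\theta-\theta^*\rangle|,\ |\langle x_i^0,\theta+\theta^*\rangle|\big\}.$$

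For a fresh Gaussian covariate, this minimum is at most $2a$ with probability at least $0.95$. It is less than $a/20$ with probability at most $0.08$.

By (E1), the proportion of residuals at most $2a+\bar\sigma$ is at least $0.95-4\eta-\frac13>\frac12$. The proportion less than $a/20-\bar\sigma$ is at most $0.08+4\eta+\frac13<\frac12$. ∎

### A.6 Completing the proof

Every list contains $\theta^t$, so $\ell_t=\ell(\theta^t)$ is nonincreasing.

Suppose that $\ell_t>8\bar\sigma/\eta$. Lemma 4 gives $\operatorname{dist}(\theta^t,\theta^*)\le40\ell_t$. Every radius used in this round exceeds $40\ell_t/320>\bar\sigma/\eta$. Applying Lemma 3 $J$ times, we find a point of $\mathcal L_J$ at distance at most $\ell_t/8$ from $\pm\theta^*$. Lemma 4 then gives $\ell_{t+1}\le\ell_t/4+\bar\sigma\le\ell_t/2$.

It follows that $\ell(\hat\theta)\le\max\{2^{-T}\ell_0,\,8\bar\sigma/\eta\}$, where $\ell_0\le2\|\theta^*\|+\bar\sigma$. A last application of Lemma 4 gives

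$$\operatorname{dist}(\hat\theta,\theta^*)\le40\cdot2^{-T}\|\theta^*\|+C\bar\sigma/\eta,$$

which is the stated bound.

A round makes at most $(2K+5)^J$ calls to Algorithm 1, with $K=O(\Delta^{-4})$ and $J=O(\Delta^{-10})$. The operation count follows from Lemma 2. ∎

## Appendix B: An Auxiliary Lemma

We use the following standard facts.

- If membership in a set with $k$ real parameters is a fixed Boolean formula in $s$ polynomial inequalities of degree at most $D$, the class has VC dimension at most $2k\log_2(8eDs)$ (Goldberg and Jerrum, 1995).
- For a class of VC dimension $v\ge1$, with probability at least $1-\delta$, all empirical frequencies from $n$ i.i.d. samples are within $C\sqrt{(v+\log(1/\delta))/n}$ of their means (Vershynin, 2018, Section 8.3, with the bounded differences inequality).
- A $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
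- An $n\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt d$.

**Lemma 5.** *Suppose that $n\ge C(dK\log K+\eta^{-2}\log(1/\delta))$, as is the case in Theorem 1. With probability at least $1-\delta$:*

- **(E1)** *For all $u,f\in\mathbb R^d$ and all simple sets $A$, the proportion of indices with $(\langle x_i^0,u\rangle,\langle x_i^0,f\rangle)\in A$ is within $\eta$ of the corresponding Gaussian probability.*
- **(E2)** *For all $f$, $\frac1n\sum_i\langle x_i^0,f\rangle^2\le9\|f\|^2$.*
- **(E3)** *For all $d\times K$ matrices $V$ with orthonormal columns, $\frac1n\sum_i(\|V^\top x_i^0\|^2/K-1)_+\le\eta^2$.*

*Proof.* The sets in (E1) have $2d+O(1)$ parameters and use boundedly many formulas, so the first two facts apply. Let $X$ be the matrix with rows $x_i^0$. The last two facts give $\|X\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$, which is (E2).

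For (E3), put $a_i=(\|V^\top x_i^0\|-\sqrt K)_+$ and $N_V=(\sum_ia_i^2)^{1/2}$. For fixed $V$, we have $\mathbb E\|V^\top x_i^0\|\le\sqrt K$, so $\mathbb Ea_i^2\le1$. Moreover, $N_V$ is $1$-Lipschitz in $X$. Thus $N_V\le2\sqrt n$ with probability at least $1-e^{-n/2}$.

The admissible matrices $V$ have a $1$-net in Frobenius norm of size at most $(1+2\sqrt K)^{dK}$. Also, $|N_V-N_{V'}|\le\|X\|\,\|V-V'\|_F$. A union bound therefore gives $N_V\le5\sqrt n$ for all $V$. The average in (E3) is then

$$\frac1n\sum_i\Big(\frac{2a_i}{\sqrt K}+\frac{a_i^2}K\Big)\le\frac{10}{\sqrt K}+\frac{25}K\le\eta^2.\qquad∎$$

## Appendix C: Proof of Theorem 2

We match conditional moments in a hidden direction, as Diakonikolas, Kong and Stewart (2019) do for linear regression. The Hermite calculation follows the standard scheme used by Damian et al. (2024).

### C.1 The corruption rule

Write a clean covariate as $g\theta^*+x^\perp$. The rule keeps $x^\perp$ and outputs $(\tilde g\theta^*+x^\perp,\,y)$, where $(\tilde g,y)$ depends only on $g$ and independent coins.

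Each measurement falls into one of three events $\mathcal U$, $\mathcal L$, $\mathcal H$. On $\mathcal U$ it is unchanged. Define finite measures

$$\nu_\pm(B)=\mathbb E\big[(\pm(g^2-1))_+;\ \mathcal U,\ g^2\in B\big],$$

with total masses $|\nu_\pm|$. On $\mathcal L$, draw $y$ independently from $\nu_+/|\nu_+|$. On $\mathcal H$, draw it independently from $\nu_-/|\nu_-|$. Suppose that

$$\mathbb E[1-\tilde g^2;\mathcal L]=|\nu_+|,\qquad\mathbb E[\tilde g^2-1;\mathcal H]=|\nu_-|.\tag{$*$}$$

Then the signed measure $B\mapsto\mathbb E[\tilde g^2-1;\,y\in B]$ equals $(\nu_+-\nu_-)-\nu_++\nu_-=0$. That is, $\mathbb E[\tilde g^2\mid y]=1$.

We now arrange $(*)$. Since $\epsilon\ge\epsilon'>\Gamma(\epsilon)$, we have $\epsilon>\epsilon_*$. If $\epsilon>\epsilon_\circ$, take $\epsilon_1=\epsilon_\circ$. Otherwise take $\epsilon_1\in(\epsilon_*,\epsilon)$ with $0<\Gamma(\epsilon_1)<\epsilon'$.

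Put $\Gamma_1=\Gamma(\epsilon_1)$ and $A_\pm=\{\pm(g^2-1)>\tau_{\epsilon_1}\}$, and let $\mathcal U$ be the complement of $A_+\cup A_-$. By (1),

$$|\nu_+|=\mathbb E[1-g^2;A_-]+\Gamma_1,\qquad|\nu_-|=\mathbb E[g^2-1;A_+]+\Gamma_1.$$

If $\Gamma_1=0$, take $\mathcal L=A_-$, $\mathcal H=A_+$ and $\tilde g=g$.

If $\Gamma_1>0$, then $\mathbb P[A_+]>\epsilon_*>\Gamma_1$, because $\tau_{\epsilon_*}>1$. Use independent coins to select disjoint events $B_0,B_1\subset A_+$ with probabilities $\Gamma_1$ and $\pi_1>0$, where $\Gamma_1+\pi_1<\epsilon'$. Set $\tilde g=0$ on $B_0$, $\tilde g=L\operatorname{sign}(g)$ on $B_1$, and $\tilde g=g$ elsewhere. Here $L>1$ is chosen so that

$$\pi_1(L^2-1)=\Gamma_1+\mathbb E[g^2-1;\,B_0\cup B_1].$$

Then $(*)$ holds with $\mathcal L=A_-\cup B_0$ and $\mathcal H=A_+\setminus B_0$.

A measurement is changed with probability $\epsilon_1<\epsilon$. Its covariate is changed either never or with probability less than $\epsilon'$. Hoeffding's inequality gives the claim about the budgets.

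### C.2 The low-degree bound

Let $H_j$ be the orthonormal Hermite polynomials, and put $c_j=\mathbb E\big(\mathbb E[H_j(\tilde g)\mid y]\big)^2$. Then $c_0=1$ and $c_2=0$. The odd $c_j$ vanish because $\tilde g$ is symmetric given $y$.

Cramér's inequality states that $|H_j(u)|\le1.09\,e^{u^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). Since $\tilde g$ is always $g$, $0$ or $\pm L$, it gives $c_j\le\mathbb EH_j(\tilde g)^2\le A$ for all $j$. Here $A\ge1$ depends only on $(\epsilon,\epsilon')$.

For a multi-index $a\in\mathbb N^d$, the product Hermite polynomial satisfies

$$\mathbb E[H_a(x)\mid\tilde g,\theta^*]=\binom{|a|}{a}^{1/2}(\theta^*)^aH_{|a|}(\tilde g).$$

Expand $P$ in the Hermite basis of all $nd$ covariate entries. The responses have the same law under $\mathbb P_0$ and $\mathbb P_1$, so the degree-zero term cancels. By Cauchy–Schwarz,

$$|\mathbb E_1P-\mathbb E_0P|^2\le\Lambda\operatorname{Var}_0P,\qquad\Lambda=\sum_{1\le|\mathbf a|\le D}\mathbb E\big(\mathbb E_1[H_{\mathbf a}\mid y_1,\dots,y_n]\big)^2.$$

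The responses are independent of $\theta^*$. With $\theta'$ an independent copy of $\theta^*$, the multinomial theorem gives

$$\Lambda=\sum_{2\le m\le D/2}\mathbb E\langle\theta^*,\theta'\rangle^{2m}\cdot[u^m]\Big(1+\sum_{j\ge2}c_{2j}u^j\Big)^n,$$

where $[u^m]$ extracts a coefficient. We have

$$\mathbb E\langle\theta^*,\theta'\rangle^{2m}=\prod_{j=0}^{m-1}\frac{2j+1}{d+2j}\le(m/d)^m.$$

For any $0<u\le1/2$, the coefficient is at most $u^{-m}e^{2Anu^2}$.

Put $\omega=\sqrt{AnD}/d$. For $c$ small enough, $\omega\le1/6$ and $D\le n$, and hence $D\le\omega d$. The choice $u=m/(\omega d)$ then satisfies $u\le1/2$ and $2Anu^2\le m$. Therefore

$$\Lambda\le\sum_{m\ge2}(e\omega)^m\le16\omega^2.\qquad∎$$

### C.3 Recovery implies detection

Let $n\ge Cd$. Under $\mathbb P_1$, Lemma 4 gives $\ell(\hat\theta)\le2\operatorname{dist}(\hat\theta,\theta^*)$ with probability $1-e^{-\Omega(n)}$.

Under $\mathbb P_0$, the response is independent of the covariate and has a fixed atomless law. So there is $c_1>0$ such that, for every $\theta$, a residual is at most $c_1$ with probability at most $1/4$. The VC bounds of Appendix B give $\ell(\theta)>c_1$ for all $\theta$, with probability $1-e^{-\Omega(n)}$.

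An estimator with error at most $c_1/2$ therefore distinguishes the two laws.

## Appendix D: Proof of Theorem 3

**Part 1.** For $\mu\ge0$ and $z=r-\mu$, replace (2) by

$$Q=\begin{cases}\dfrac{(\mu+h)^2}{1+\mu^2}-1,&\mu\le1,\ r>\sqrt{1+\mu^2},\\[3mm]\dfrac{(1-\mu h)^2}{1+\mu^2}-1,&\mu\le1,\ r\le\sqrt{1+\mu^2},\\[3mm]\left(\dfrac{(1+zh)^2}{1+z^2}-1\right)\mathbf 1\{z>0.3\},&\mu>1,\end{cases}\tag{9}$$

and extend to $\mu<0$ as before. Properties (P1) and (P2) still hold, and $Q\le h^2$ by Cauchy–Schwarz. We claim that

$$E_\mu:=\mathbb E\,Q(\mu,|\mu+g|,g)\ge2\phi(1)\quad\text{for every }\mu.$$

For $\mu>1$, the argument for Lemma 1(1) gives $Q(\mu,|\mu+h|,h)\ge h^2\mathbf 1\{h>0.3\}-\mathbf 1\{h<-2.3\}$. Hence

$$E_\mu\ge\tfrac12-0.009\,\phi(0)-\bar\Phi(2.3)>0.485>2\phi(1).$$

For $0\le\mu\le1$, put $u=\mu^2$, $w=\mu\sqrt{1+u}$ and $h_\pm=\sqrt{1+u}\pm\mu$. Then $h_+h_-=1$ and $\phi(h_\pm)=\phi(1)e^{-u\mp w}$. The first branch of (9) applies on $O=\{g>h_-\}\cup\{g<-h_+\}$. By the AM–GM inequality and $\sinh w\ge w$,

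$$\begin{aligned}\mathbb E[g^2-1;O]&=h_-\phi(h_-)+h_+\phi(h_+)\ge2\phi(1)e^{-u},\\\mathbb E[g;O]&=\phi(h_-)-\phi(h_+)\ge2\phi(1)e^{-u}w.\end{aligned}$$

On the complement of $O$, these two expectations change sign. Therefore

$$E_\mu=\frac{(1-u)\,\mathbb E[g^2-1;O]+4\mu\,\mathbb E[g;O]}{1+u}\ge2\phi(1)\,\frac{1-u+4u\sqrt{1+u}}{(1+u)e^u}.$$

On $[0,1]$ we have $\sqrt{1+u}\ge1+0.4u$, so the numerator is at least $1+3u+1.6u^2$. By its power series, the denominator is at most $1+2u+(2e-3)u^2$, which is no larger. This proves the claim.

Take $S=\min\{Q(\mu,|\mu+h|,h),B\}$. Its mean is at least $s_0=2\phi(1)-G(B)$ for every $\mu$. Since $\epsilon<\epsilon_H$, we can fix $B$ so large that $(1-\epsilon)s_0-\epsilon>0$.

By Assumption 1, the uncorrupted covariates form a Gaussian sample of size at least $2n/3$, conditionally on $C^*$. We may therefore require (E1) for this subsample as well. In the proof of Lemma 3, sum $S_i$ over $i\notin C^*$ only, and use $w_iQ_i\ge-1$ on $C^*$. Then (8) becomes

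$$\frac1n\sum_iw_iQ_i\ge(1-\epsilon)s_0-\epsilon-C(1+B)\eta.$$

This contradicts (7) once $\eta$ is small enough in terms of $\epsilon$. Since $\epsilon_H<1/3$, Lemmas 2 and 4 and Section A.6 apply unchanged.

**Part 2.** Fix $\epsilon_H<\epsilon_1<\min\{\epsilon,1/3\}$. In Section C.1, let $\mathcal U$ be independent of $g$ and have probability $1-\epsilon_1$. Then

$$|\nu_+|=|\nu_-|=\pi_0,\qquad\text{where }\pi_0=2\phi(1)(1-\epsilon_1)<\epsilon_1.$$

Split the complement of $\mathcal U$ by an independent coin into $\mathcal L$ and $\mathcal H$, with probabilities $\pi_0$ and $\epsilon_1-\pi_0$. Set $\tilde g=0$ on $\mathcal L$ and $\tilde g=L\operatorname{sign}(g)$ on $\mathcal H$, where $(\epsilon_1-\pi_0)(L^2-1)=\pi_0$. Condition $(*)$ holds, and Section C.2 applies unchanged. ∎
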